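# Disrupting One-Way Connectivity: A Sharp Threshold for Pseudo-Approximating β-Disruptors

Claude

*Autonomous unpublished manuscript*

**Abstract**—The β-disruptor problem asks for a cheapest set of edges or vertices whose removal leaves at most a β fraction of a network's pairwise connectivity. Its known pseudo-approximation algorithms count a pair as connected only when paths survive in both directions. We ask what happens when a path in one direction also counts. Measure connectivity by the fraction of reachable ordered pairs, fix $0<\beta\le\beta'<1$, and compare the cost of reaching level $\beta'$ with the optimum for level $\beta$. Assuming NP ⊄ BPP, a polylogarithmic ratio is achievable in randomized polynomial time if and only if $\beta'\ge(1+\beta^2)/2$. We obtain ratio $O(\sqrt{\log n})$ above this threshold and $O(\log^4 n)$ at it. Below it, ratio $2^{\log^{1-\epsilon}n}$ is ruled out for every fixed $\epsilon>0$. These results hold for edges with arbitrary costs and for vertices with unit costs. We also determine the threshold for every positive weight $\theta\le1$ given to one-way pairs.

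**Index Terms**—Network vulnerability, pairwise connectivity, reachability, directed multicut, hardness, approximation algorithm.

## 1 INTRODUCTION

Many directed networks remain useful, or dangerous, without return paths. A broadcast, a shipment or an infection needs only a route from its origin to its destination. An assessment of such a network should take these routes into account.

Dinh, Xuan, Thai, Pardalos and Znati [1] assess a network by the cost of a *β-disruptor*, a set of elements whose removal leaves at most $\beta\binom n2$ strongly connected pairs. They give polylogarithmic *pseudo-approximations*, which reach a weaker level $\beta'$ at a cost comparable to the optimum for $\beta$. In their edge algorithm, $\beta'$ may be arbitrarily close to $\beta$.

Their measure gives nothing to a pair joined in one direction. For example, deleting one edge of a directed cycle brings the measure to zero, although half of the ordered pairs can still communicate. Does the pseudo-approximation guarantee survive if such pairs are counted?

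We show that it survives with an unavoidable gap between $\beta$ and $\beta'$, and we determine this gap exactly. Suppose that some cheap attack leaves only 1% of the ordered pairs reachable. At a polylogarithmic factor in cost, we can find an attack that leaves 50.005%. No smaller fixed percentage can be guaranteed, unless NP ⊆ BPP.

To cover all weightings at once, we give a one-way pair a weight $\theta\in(0,1]$ and define a threshold $\tau=\tau_\theta(\beta)$ in (1) below. For fixed $\theta$ and $0<\beta\le\beta'<1$, we prove the following for both the edge and the vertex problem.

- If $\beta'<\tau$, there is no pseudo-approximation with ratio $2^{\log^{1-\epsilon}n}$ unless NP ⊆ BPP, even on strongly connected graphs with unit costs (Theorem 1).
- If $\beta'>\tau$, ratio $O(\sqrt{\log n})$ is achievable. If $\beta'=\tau$, ratio $O(\log^4n)$ is achievable (Theorems 2 and 3).
- If $\beta<\beta'<\tau$, a known multicut rounding theorem yields ratio $n^{1/3+o(1)}$. In this range the distance relaxation of the edge problem has a polynomial gap, with no complexity assumption (Theorem 4).

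### 1.1 Model and Definitions

Let $G=(V,E)$ be a directed graph on $n$ vertices. Edges have positive rational costs $c(e)$, and vertices have unit costs. We write $\delta^+(X)$ for the edges leaving $X$, and SCC for strongly connected component. Logarithms are binary.

For distinct $u,v$, let $p(u,v)=1$ if each reaches the other, $p(u,v)=\theta$ if exactly one reaches the other, and $p(u,v)=0$ otherwise. Let $\mathcal P_\theta(G)$ be the sum of $p$ over unordered pairs. The measure of [1] is $\mathcal P_0$, while $2\mathcal P_{1/2}$ is the number of reachable ordered pairs of distinct vertices.

*Definition 1:* A set $F$ of edges (vertices) is a *β-edge (β-vertex) disruptor* if $\mathcal P_\theta(G-F)\le\beta\binom n2$. The minimum cost of such a set is $\mathrm{OPT}_\beta$. A *$(\beta,\beta')$-pseudo-approximation with ratio $\rho$* is a polynomial-time algorithm that finds a $\beta'$-disruptor of cost at most $\rho(n)\,\mathrm{OPT}_\beta$.

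Algorithms may be randomized and must succeed with high probability. The parameters $\theta,\beta,\beta'$ are fixed, and hidden constants may depend on them.

We normalize by $\pi(G-F)=2\mathcal P_\theta(G-F)/n^2$. This is the expectation of $p(u,v)$ for independent uniform $u,v\in V$, where $p=0$ if $u=v$ or if either vertex is deleted. For $F$ to be a β-disruptor, $\pi\le\beta$ is necessary and $\pi\le\beta-1/n$ is sufficient.

*Definition 2 (Threshold):* The function $a\mapsto a^2+2\theta a(1-a)$ increases strictly from 0 to 1 on $[0,1]$. Let $\alpha\in(0,1)$ be the point where it equals $\beta$, and put

$$\tau_\theta(\beta)=\beta+\theta(1-\alpha)^2=\theta+(1-\theta)\alpha^2. \tag{1}$$

Thus $\tau_0(\beta)=\beta$, $\ \tau_{1/2}(\beta)=(1+\beta^2)/2$, and $\tau_1(\beta)=1$.

The formula describes a network in which a strongly connected core of $\alpha n$ vertices reaches everything else. Its connectivity is about $\beta$ if the other vertices are mutually unreachable, and about $\tau$ if they form a chain.

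### 1.2 Related Work

For $\theta=0$, the paper [1] proves NP-hardness. It gives ratio $O(\log^{1.5}n)$ for unit-cost edges, and ratio $O(\log n\log\log n)$ for vertices when $\beta<\beta'^2$. Dinh and Thai [2] later obtained an $O(\sqrt{\log n})$ bicriteria ratio, also allowing joint node and link attacks. The sum-of-squares partition problem [3] is a close undirected relative. We claim nothing new for $\theta=0$, and we know of no earlier threshold result for $\theta>0$.

Directed balanced and sparsest cuts [4], [5] break SCCs apart, but the pieces may remain in a chain. Separating prescribed one-way pairs is the Directed Multicut problem. Chuzhoy and Khanna [6] proved that it is very hard to approximate and has a polynomial flow-cut gap. Bodwin and Samborska [7] bounded that gap by $n^{1/3+o(1)}$. The lower bounds do not apply directly here. The demands of a multicut instance may be a negligible fraction of all pairs, and a pseudo-approximation can ignore a constant fraction.

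Our reduction overcomes this by spreading the demands evenly over many copies of the instance. The importance of induced matchings in demand graphs was identified by Chekuri and Madan [8]. Lemma 1 adapts the code-based construction of dense Ruzsa–Szemerédi graphs by Alon, Moitra and Sudakov [9], and its one-column pattern resembles the coded caching scheme of [10]. We need the additional property that the missing edges remain sparse after composition through many layers. We obtain it by making the sides very unbalanced.

The first phase of our algorithm is the standard recursive use of sparsest cuts. Lemma 7 is a metric version of the halving argument for bipartite analogues of Dilworth's theorem, due to Fox [11]; see also [12].

## 2 HARDNESS RESULTS

An instance of Directed Multicut is a digraph $H$ on $N$ vertices with pairs $(s_i,t_i)$, $i\in[k]$, where $s_i\ne t_i$. The goal is to delete the fewest edges so that no $s_i$ reaches $t_i$. Denote this minimum by $\mathrm{opt}$. A *fractional multicut* assigns nonnegative edge lengths under which each $s_i$–$t_i$ path has length at least 1. Its value is the total length.

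**Fact 1** (Chuzhoy and Khanna [6]). Unless NP ⊆ BPP, Directed Multicut has no randomized polynomial-time approximation with ratio $2^{\log^{1-\epsilon}N}$, for any fixed $\epsilon>0$. Unconditionally, there are arbitrarily large instances in which opt is $\tilde\Omega(N^{1/7})$ times the minimum value of a fractional multicut.

### 2.1 A Layered System of Types

We will attach the terminals of many copies of $H$ to vertices of prescribed *types*. The connections from $s_i$ to $t_i$ must cover all pairs of types evenly. The connections from $s_i$ to $t_j$ with $i\ne j$, which a multicut may leave intact, must have a sparse transitive closure.

**Lemma 1.** Fix an integer $m\ge2$ and $\gamma\in(0,1)$. Given $k$, one can construct in time polynomial in $k$ sets $A_1,\dots,A_m$, an integer $\Lambda$, and maps

$$f_{\ell,i}:[\Lambda]\to A_{\ell+1},\qquad g_{\ell,i}:[\Lambda]\to A_\ell\qquad(\ell\in[m-1],\ i\in[k])$$

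with the following properties.

(a) For every $\ell,i$ and uniform $h\in[\Lambda]$, the pair $(f_{\ell,i}(h),g_{\ell,i}(h))$ is uniform on $A_{\ell+1}\times A_\ell$.

(b) Let $\Gamma$ be the digraph on the disjoint union of the $A_\ell$ with edges $f_{\ell,i}(h)\to g_{\ell,j}(h)$ for all $\ell,h$ and all $i\ne j$. For $\ell'<\ell$, each element of $A_\ell$ reaches at most $\gamma|A_{\ell'}|$ elements of $A_{\ell'}$ in $\Gamma$.

*Proof:* Define constants by

$$e_1=1,\qquad d_\ell=2me_\ell,\qquad r_\ell=4^{d_\ell},\qquad e_{\ell+1}=(r_\ell-1)e_\ell .$$

Then fix an integer $q$ with $\sqrt q\ge\gamma^{-1}\prod_{\ell<m}2r_\ell$. Put

$$D=\max\{1,\lceil\log k\rceil\},\qquad Y_\ell=[q]^{e_\ell},\qquad A_\ell=Y_\ell^{\,D},\qquad \Lambda=|A_{m-1}||A_m|.$$

All these sizes are polynomial in $k$. Since $Y_{\ell+1}=Y_\ell^{\,r_\ell-1}$, we may view an element of $A_{\ell+1}$ as an $(r_\ell-1)\times D$ matrix over $Y_\ell$.

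Fix $\ell$, and write $r=r_\ell$ and $d=d_\ell$. The number of words in $[r]^D$ that agree with a given word in more than $D/d$ positions is at most $2^Dr^{D-D/d}=2^{-D}r^D$. Greedy selection therefore gives $k\le2^D$ words $w_1,\dots,w_k$, any two of which agree in at most $D/d$ positions.

The number of $r\times D$ matrices over $Y_\ell$ is $|A_\ell||A_{\ell+1}|$, a power of $q$ that divides $\Lambda$. List these matrices as $X_1,\dots,X_\Lambda$, each equally often. In every column $t$ of $X_h$, select the entry in row $w_i(t)$. Let $g_{\ell,i}(h)\in A_\ell$ be the word of selected entries. Let $f_{\ell,i}(h)\in A_{\ell+1}$ be the matrix obtained by removing them and closing up each column. For fixed $i$, this splitting is a bijection from matrices to $A_{\ell+1}\times A_\ell$, which proves (a).

Now let $i\ne j$. In all but at most $D/d$ columns $t$, the $t$-th letter of $g_{\ell,j}(h)$ occurs in column $t$ of $f_{\ell,i}(h)$. Hence each element of $A_{\ell+1}$ has out-degree in $\Gamma$ at most

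$$2^Dr^D|Y_\ell|^{D/d}=\left(2r_\ell\,q^{1/(2m)}\right)^D .$$

The product of these bounds over all $\ell<m$ is at most $(\gamma q)^D\le\gamma|A_1|\le\gamma|A_{\ell'}|$. This proves (b). □

### 2.2 Reduction from Directed Multicut

Let $0<\theta\le1$ and $0<\beta\le\beta'<\tau$. By (1), we can choose a rational $a\in(0,\alpha)$ close to $\alpha$, and then a large integer $m$, such that with $\gamma=1/m^2$,

$$a^2+2\theta a(1-a)+4\gamma\le\beta,\qquad \theta+(1-\theta)a^2-5/m>\beta'. \tag{2}$$

Take a multicut instance $H$ with $\mu$ edges, and discard the pairs that are already separated. We may assume $k\ge1$, so $\mathrm{opt}\ge1$.

We treat both problems together by defining a *module* with entry sets $S_i$, exit sets $T_i$ and $\mu$ *elements*.

- For the edge problem, the module is $H$, with $S_i=\{s_i\}$ and $T_i=\{t_i\}$. Its elements are its edges.
- For the vertex problem, the module is the line digraph of $H$. Here $S_i$ consists of the edges leaving $s_i$, and $T_i$ of the edges entering $t_i$. Its elements are its vertices.

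In either case, a set of elements meets every $S_i$–$T_i$ path of the module exactly when the corresponding edges of $H$ separate the pair $(s_i,t_i)$.

Apply Lemma 1, and build $G$ from four parts.

1. A *core* $K$, which is a complete digraph on $aM$ vertices.
2. *Layers* $L_1,\dots,L_m$ with $(1-a)M/m$ vertices each. Every vertex of $L_\ell$ has a type in $A_\ell$, and these types are equally frequent. Every core vertex has an edge to every layer vertex.
3. One module for each $(\ell,h)\in[m-1]\times[\Lambda]$. For each $i$, add all edges from the vertices of $L_{\ell+1}$ of type $f_{\ell,i}(h)$ to $S_i$. Also add all edges from $T_i$ to the vertices of $L_\ell$ of type $g_{\ell,i}(h)$.
4. Two vertices $o,o'$ and the edge $(o,o')$, together with edges $(v,o)$ and $(o',v)$ for every other vertex $v$.

All costs are 1, and part 4 makes $G$ strongly connected. Let $Z=(m-1)\Lambda\mu$ be the total number of module elements. Choose $M$ so that all the counts above are integers, the core and each type have at least $2Z/\gamma$ vertices, and parts 3 and 4 have at most $\gamma n$ vertices together. In particular $n\ge1/\gamma$. A polynomially large $M$ suffices, so $n\le N^{C_0}$ for a constant $C_0$.

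**Lemma 2.** $\mathrm{OPT}_\beta(G)\le m\Lambda\cdot\mathrm{opt}$.

*Proof:* Delete an optimal multicut from every module. Also delete the edge $(o,o')$, or the vertex $o$ in the vertex problem. The cost is $(m-1)\Lambda\,\mathrm{opt}+1\le m\Lambda\,\mathrm{opt}$.

No layer vertex now reaches the core. A surviving path between layer vertices descends through modules. If it enters a module through $S_i$ and leaves through $T_j$, then $i\ne j$. Its sequence of types is therefore a path in $\Gamma$. By Lemma 1(b), two random layer vertices have $p>0$ with probability at most $\gamma$.

A random pair meets part 3 or part 4 with probability at most $2\gamma$. Hence, by (2),

$$\pi\le a^2+2\theta a(1-a)+3\gamma\le\beta-1/n. \qquad\square$$

**Lemma 3.** From any $\beta'$-disruptor $F$ of $G$, one can find in polynomial time at most $2m^2|F|/\Lambda$ edges of $H$ that separate at least $k/(2m^2)$ of the pairs.

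*Proof:* If $|F|>Z$, then $\mu<|F|/\Lambda$, and we take all edges of $H$. So assume $|F|\le Z$. Call $(\ell,h,i)$ *separated* if $F$ meets every $S_i$–$T_i$ path inside module $(\ell,h)$. We claim that for some $\ell$, more than a $\gamma$ fraction of the pairs $(h,i)$ are separated.

Suppose not. Call a pair of types in $A_{\ell+1}\times A_\ell$ *dead* if every $(h,i)$ that produces it as $(f_{\ell,i}(h),g_{\ell,i}(h))$ is separated. By Lemma 1(a), at most a $\gamma$ fraction of the pairs of types are dead, for each $\ell$.

Call a vertex *touched* if it belongs to $F$ or is an endpoint of an edge in $F$. At most $2Z$ vertices are touched, which is at most a $\gamma$ fraction of the core and of each type. An untouched vertex of $L_{\ell+1}$ reaches an untouched vertex of $L_\ell$ in $G-F$ whenever their pair of types is not dead.

Choose $v_\ell\in L_\ell$ independently and uniformly. With probability at least $1-2m\gamma$, every $v_{\ell+1}$ reaches $v_\ell$. Two random layer vertices lie in the same layer with probability $1/m$. They therefore have $p\ge\theta$ with probability at least $1-3/m$.

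A random core vertex reaches a random layer vertex with probability at least $1-2\gamma$. Two random core vertices have $p=1$ with probability at least $1-3\gamma$. Consequently

$$\pi(G-F)\ge(1-\gamma)^2\left(1-\tfrac3m\right)\left(a^2+2\theta a(1-a)+\theta(1-a)^2\right)\ge\theta+(1-\theta)a^2-\tfrac5m>\beta'.$$

This contradiction proves the claim.

For this $\ell$, at least $\gamma\Lambda/2$ modules have at least $\gamma k/2$ separated pairs each. One of them contains at most $2|F|/(\gamma\Lambda)$ elements of $F$. Return the corresponding edges of $H$. □

**Theorem 1.** Fix $0<\theta\le1$, $0<\beta<1$, $\beta\le\beta'<\tau_\theta(\beta)$ and $\epsilon\in(0,1)$. Unless NP ⊆ BPP, neither the edge nor the vertex problem has a $(\beta,\beta')$-pseudo-approximation with ratio $2^{\log^{1-\epsilon}n}$. This holds on strongly connected graphs with unit costs.

*Proof:* Suppose a nondecreasing ratio $\rho$ is achievable. By Lemmas 2 and 3, we can separate a $1/(2m^2)$ fraction of the pairs of $H$ with at most $2m^3\rho(N^{C_0})\,\mathrm{opt}$ edges. Repeat on the remaining pairs, whose optimum is no larger. After $O(\log N)$ rounds, all pairs are separated.

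This approximates Directed Multicut within $O(\rho(N^{C_0})\log N)$. For $\rho(n)=2^{\log^{1-\epsilon}n}$ and large $N$, the ratio is below $2^{\log^{1-\epsilon/2}N}$, and Fact 1 applies. □

## 3 APPROXIMATING β-EDGE DISRUPTOR DOWN TO THE THRESHOLD

Since $\tau_1(\beta)=1$, we assume $0<\theta<1$ in this section. The algorithm first isolates the large SCCs that are expensive to split. It then nearly matches the optimum on all pairs that involve those SCCs. We use one external algorithm.

**Fact 2** (Agarwal, Charikar, Makarychev and Makarychev [5]). In a digraph with edge costs and at most $n$ vertices, the minimum of $c(\delta^+(S))/\min\{|S|,|\bar S|\}$ over nonempty proper vertex sets $S$ can be approximated within a factor $\psi=O(\sqrt{\log n})$ in randomized polynomial time.

The algorithm receives a budget $B>0$ and an accuracy $\epsilon\in[2/n,1)$. We call $B$ *valid* if there is an edge set $F^*$ with

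$$c(F^*)\le B,\qquad\pi(G^*)\le\beta+\epsilon,\qquad\text{where }G^*=G-F^*. \tag{3}$$

The slack $\epsilon$ in (3) is needed for the vertex problem.

### 3.1 Decomposition and Minimum Cuts

Write $\delta_C^+(S)$ for the edges from $S$ to $C\setminus S$.

---

**Algorithm 1.** Input: $G,B,\epsilon$. Set $\lambda=\epsilon n/B$.

1. While the current graph has an unmarked SCC $C$ with $|C|\ge\epsilon n$, apply Fact 2 to $G[C]$ to obtain $S$. If $\lambda c(\delta_C^+(S))\le\psi\min\{|S|,|C\setminus S|\}$, delete $\delta^+_C(S)$. Otherwise mark $C$.
2. Call the resulting graph $G_1$, and order its SCCs topologically. Call the marked SCCs *large*, and let $U$ be the set of all remaining vertices.
3. For each large $C$, let $L$ be the set of vertices in SCCs after $C$. Delete $\delta^+(X)$ for a set $X\subseteq V$ minimizing
$$\Phi(X)=\lambda\,c(\delta^+(X))+|X\cap L|+\frac n{|C|}\,|C\setminus X|.$$
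4. Repeat step 3 with all edges reversed, now taking $L$ to be the vertices of $U$ before $C$ in the order of step 2.
5. Call the resulting graph $G_2$, and return the deleted edges.

---

Every edge deleted in step 1 joins different SCCs from then on. So the subgraph on a current SCC $C$ is indeed $G[C]$.

In steps 3 and 4, boundaries are taken in $G$. Minimizing $\Phi$ is a minimum cut problem: give each edge capacity $\lambda c(e)$, join a source to each vertex of $C$ with capacity $n/|C|$, and join each vertex of $L$ to a sink with capacity 1.

**Lemma 4.** Algorithm 1 deletes edges of total cost at most $\left(\psi\epsilon^{-1}\log(2/\epsilon)+2\epsilon^{-2}\right)B$.

*Proof:* Pay for a cut in step 1 by charging $\psi/\lambda$ to each vertex on its smaller side. The SCC of a charged vertex has size at least $\epsilon n$ and shrinks by at least half. Each vertex is thus charged at most $\log(2/\epsilon)$ times, which gives the first term.

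Steps 3 and 4 make at most $2/\epsilon$ cuts. Each satisfies $\lambda c(\delta^+(X))\le\Phi(V)\le n$, so it costs at most $B/\epsilon$. □

**Lemma 5.** Suppose $B$ is valid. The sum of $p$ over the pairs not contained in $U$ is at most $12\epsilon n^2$ larger in $G_2$ than in $G^*$.

*Proof:* We first show that the large SCCs nearly survive in $G^*$. If $C$ is marked, Fact 2 implies

$$\min\{|S|,|C\setminus S|\}\le\lambda\,c(\delta_C^+(S))\qquad\text{for all }S\subseteq C. \tag{4}$$

Order the SCCs of $G[C]-F^*$ topologically. Let $C^*$ be the first at which the cumulative size reaches $|C|/2$. Let $P$ and $Q$ be the sets of vertices before and after $C^*$. Both have size at most $|C|/2$, and $F^*$ contains both $\delta_C^+(C\setminus P)$ and $\delta_C^+(Q)$. By (4), $|P|$ and $|Q|$ are each at most $\lambda$ times the cost of $F^*$ inside $C$. Summing over the large SCCs gives

$$\sum_C|C\setminus C^*|\le2\lambda B=2\epsilon n. \tag{5}$$

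Pairs inside $C^*$ have $p=1$ in $G^*$. So pairs lying inside a single large SCC contribute an excess of at most $2\epsilon n^2$.

Next consider $C$, $L$ and $X$ in step 3. No vertex of $L$ reaches $C$ in $G_1$, and no vertex of $X$ reaches $V\setminus X$ in $G_2$. Hence the pairs in $C\times L$ have $p\in\{0,\theta\}$ in $G_2$, and the number with $p=\theta$ is at most

$$|C||X\cap L|+n|C\setminus X|\le|C|\,\Phi(X).$$

Let $X^*\supseteq C^*$ be the set reachable from $C^*$ in $G^*$. Then $\delta^+(X^*)\subseteq F^*$, so

$$|C|\,\Phi(X)\le|C|\,\Phi(X^*)\le|C^*||X^*\cap L|+\epsilon n|C|+2n|C\setminus C^*|.$$

Every pair in $C^*\times(X^*\cap L)$ has $p\ge\theta$ in $G^*$. By (5), the total excess over the pairs treated in step 3 is at most $5\epsilon n^2$. The same bound holds for step 4.

Finally, take a pair that lies in different SCCs and is not contained in $U$. It is treated exactly once: in step 3 if its earlier SCC is large, and in step 4 otherwise. Adding the three bounds proves the lemma. □

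Define $a$ by $|U|=(1-a)n$. Let $\pi_U^*$ be the contribution to $\pi(G^*)$ of the pairs inside $U$.

**Lemma 6.** Suppose $B$ is valid. Let $G'$ be a spanning subgraph of $G_2$ in which at least $z$ pairs inside $U$ have $p=0$. Then

$$\pi(G')\le\beta+\theta(1-a)^2-\pi_U^*+26\epsilon-2\theta z/n^2, \tag{6}$$

$$\pi(G')\le\theta+(1-\theta)a^2+\epsilon-2\theta z/n^2. \tag{7}$$

In particular, $\pi(G')\le\tau+26\epsilon-2\theta z/n^2$.

*Proof:* Every SCC inside $U$ has fewer than $\epsilon n$ vertices, so $U$ contains at most $\epsilon n^2/2$ strongly connected pairs. The pairs inside $U$ thus contribute at most $\theta(1-a)^2+\epsilon-2\theta z/n^2$. By Lemma 5, the other pairs contribute at most $(\beta+\epsilon-\pi_U^*)+24\epsilon$. This gives (6).

The whole graph has at most $(a^2+\epsilon)n^2/2$ strongly connected pairs, and at most $n^2/2-z$ pairs with $p>0$. This gives (7).

For the last assertion, combine (1) with (6) if $a\ge\alpha$, and with (7) if $a\le\alpha$. □

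### 3.2 Reaching the Threshold Itself

Lemma 6 suffices when $\beta'>\tau$. To reach $\tau$, we must cancel its error term by disconnecting some pairs inside $U$ in both directions.

**Lemma 7.** Let $U$ be a linearly ordered set of $\nu$ vertices of $G$. Put $J=\lceil\log\nu\rceil+1$ and $s=\lfloor\nu/(12J)\rfloor$, and assume $s\ge1$. Suppose that deleting some edge set of cost at most $B$ leaves at most $\nu^2/100$ reachable ordered pairs in $U\times U$, including the diagonal. Then one can find in polynomial time

- sets $W,W'\subseteq U$ of size at least $s$, with all of $W$ preceding all of $W'$, and
- an edge set of cost at most $2JB$ that meets every path from $W$ to $W'$.

*Proof:* For edge lengths $x\ge0$, let $d_x$ denote directed distance. By linear programming, minimize

$$\sum_{u,v\in U}\max\{0,1-d_x(u,v)\}\qquad\text{subject to}\qquad\sum_ec(e)x_e\le B .$$

The indicator of the assumed edge set shows that the minimum is at most $\nu^2/100$. For an optimal $x$, at most $\nu^2/50$ ordered pairs therefore have distance at most $1/2$.

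Let $R(Q,r)$ be the set of vertices at distance at most $r$ from a set $Q$. Call $u\in U$ *light* if $|R(\{u\},1/2)\cap U|\le\nu/10$. At least $4\nu/5$ vertices are light. Split the first $3sJ\le\nu/4$ light vertices into consecutive blocks $U_1,\dots,U_J$ of size $3s$. Let $U_{J+1}$ consist of the other light vertices, so $|U_{J+1}|\ge\nu/2$. Put $\sigma=1/(2J)$.

For $t=1,2,\dots$ we maintain a set $Q_t\subseteq U_1$ such that $|Q_t|\le2^{J-t}$ and

$$W_t=U_t\cap R(Q_t,(t-1)\sigma)$$

has at least $s$ vertices. Start with $Q_1=U_1$. At stage $t$, stop if

$$W'_t=U_{t+1}\setminus R(Q_t,t\sigma)$$

has at least $s$ vertices.

Suppose we do not stop and $t<J$. Then $R(Q_t,t\sigma)$ contains at least $2s$ vertices of $U_{t+1}$. Split $Q_t$ into two parts of size at most $2^{J-t-1}$. One part has at least $s$ of those vertices within distance $t\sigma$, and we take it as $Q_{t+1}$.

If stage $J$ is reached, then $Q_J$ is a single light vertex and $J\sigma=1/2$. Hence $|W'_J|\ge\nu/2-\nu/10\ge s$, so the process always stops.

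At the stopping stage, put $W=W_t$ and $W'=W'_t$. For every $r\in[(t-1)\sigma,t\sigma)$, the set $R(Q_t,r)$ contains $W$ and avoids $W'$. For uniform $r$ in this interval, an edge $e$ leaves this set with probability at most $x_e/\sigma$. Among these at most $n$ sets, one therefore has an outgoing boundary of cost at most $B/\sigma=2JB$. □

Now fix $\beta'\in[\tau,1)$ and choose the accuracy as follows:

$$\epsilon=\frac{\beta'-\tau}{27}\quad\text{if }\beta'>\tau,\qquad\qquad \epsilon=\frac{\theta(1-\alpha)^2}{20000\log^2n}\quad\text{if }\beta'=\tau. \tag{8}$$

Rounding $\epsilon$ down to a rational within a factor of 2 does not affect the argument.

**Lemma 8.** Let $n$ be sufficiently large, let $\epsilon$ be as in (8), and let $B$ be valid. In randomized polynomial time one can find an edge set $F$ with $\pi(G-F)\le\beta'-\epsilon$. Its cost is $O(\sqrt{\log n})\,B$ if $\beta'>\tau$, and $O(\log^4n)\,B$ if $\beta'=\tau$.

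*Proof:* Run Algorithm 1. By Lemma 4, its cost is within the stated bounds. If $\beta'>\tau$, Lemma 6 gives $\pi(G_2)\le\tau+26\epsilon\le\beta'-\epsilon$.

Now let $\beta'=\tau$. We may assume $\pi(G_2)>\tau-\epsilon$, since otherwise we are done. Apply Lemma 6 to $G_2$ with $z=0$. From (7) and (1) we get $(1-\theta)(\alpha^2-a^2)<2\epsilon$, and hence

$$\alpha-a\le\frac{2\epsilon}{(1-\theta)\alpha}.$$

From (6) and (1) we get

$$0\le\pi_U^*<\theta\left((1-a)^2-(1-\alpha)^2\right)+27\epsilon. \tag{9}$$

The difference of squares in (9) is at most $2\max\{0,\alpha-a\}$, so $\pi^*_U=O(\epsilon)$. Since $\epsilon\to0$, inequality (9) also gives $\nu=|U|\ge(1-\alpha)n/2$ for large $n$. In $G^*$, the number of reachable ordered pairs in $U\times U$ is thus at most $\nu+n^2\pi_U^*/\theta=o(\nu^2)$.

Order $U$ according to the topological order of $G_1$, keeping each SCC consecutive, and apply Lemma 7. Deleting the resulting edges from $G_2$ costs $O(\log n)\,B$ and gives a graph $G_3$ with no path from $W$ to $W'$.

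A vertex of $W'$ can reach a vertex of $W$ only if both lie in the same SCC of $G_1$. At most one SCC meets both sets, and it has fewer than $\epsilon n$ vertices. For large $n$ we have $s\ge(1-\alpha)n/(25\log n)$ and $\epsilon n=o(s)$. So at least $s^2-(\epsilon n)^2\ge s^2/2$ pairs inside $U$ have $p=0$ in $G_3$. With $z=s^2/2$,

$$\frac{2\theta z}{n^2}\ge\frac{\theta(1-\alpha)^2}{625\log^2n}\ge27\epsilon .$$

Lemma 6 now gives $\pi(G_3)\le\tau-\epsilon$. □

**Theorem 2.** Fix $0<\theta<1$ and $0<\beta<1$. The edge problem has a $(\beta,\beta')$-pseudo-approximation with ratio $O(\sqrt{\log n})$ for each fixed $\beta'\in(\tau_\theta(\beta),1)$, and with ratio $O(\log^4n)$ for $\beta'=\tau_\theta(\beta)$.

*Proof:* Solve instances of bounded size exactly, and return the empty set if it is a $\beta'$-disruptor. Otherwise $\mathrm{OPT}_\beta>0$. Run the procedure of Lemma 8 for every budget $B=2^j\min_ec(e)\le2c(E)$ with $j\ge0$, and return the cheapest $\beta'$-disruptor found.

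One of these budgets satisfies $\mathrm{OPT}_\beta\le B<2\,\mathrm{OPT}_\beta$ and is therefore valid. Its output is a $\beta'$-disruptor because $\epsilon\ge1/n$. □

*Time complexity:* Each budget requires $O(n)$ calls to Fact 2, at most $2/\epsilon$ minimum cuts, and at most one linear program of polynomial size.

## 4 β-VERTEX DISRUPTOR

We use the usual vertex splitting, as in [1]. For $\theta>0$ it introduces an error, because the two halves of a deleted vertex can still be endpoints of one-way paths. Unit costs let us control this error.

**Lemma 9.** Let $\beta\le\beta'$ and $\epsilon\ge1/n$. Suppose that on graphs with $2n$ vertices we can find, for each valid budget $B$, an edge set of cost at most $\rho B$ that leaves $\pi\le\beta'-\epsilon$. Then on graphs with $n$ vertices we can find a $\beta'$-vertex disruptor of size at most $\max\{\rho,4/\epsilon\}\,\mathrm{OPT}_\beta$.

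*Proof:* The case $\mathrm{OPT}_\beta=0$ is detected directly. We always keep $V$ as a candidate, which suffices if $\mathrm{OPT}_\beta>\epsilon n/4$. So let $S^*$ be an optimal solution with $1\le|S^*|\le\epsilon n/4$.

Form $\hat G$ by replacing each vertex $v$ with an edge $(v^-,v^+)$ of cost 1, and each edge $(u,v)$ with an edge $(u^+,v^-)$ of cost $n$. For $S\subseteq V$, let $F_S=\{(v^-,v^+):v\in S\}$. For distinct $u,v\notin S$, each copy of $u$ reaches each copy of $v$ in $\hat G-F_S$ exactly when $u$ reaches $v$ in $G-S$. There are at most $4n|S|+n$ other pairs in $\hat G$. Therefore

$$\pi(G-S)\le\pi(\hat G-F_S)\le\pi(G-S)+\frac{2|S|}n+\frac1{2n}.$$

It follows that $B=|S^*|$ is valid for $\hat G$. Try all $B\in[n]$, and consider the output $F$ for $B=|S^*|$. If $F$ contains an edge of cost $n$, then $|V|\le\rho|S^*|$ and the candidate $V$ suffices. Otherwise $F=F_S$ for a set $S$ with $|S|\le\rho|S^*|$ and $\pi(G-S)\le\beta'-1/n$. Return the smallest feasible candidate. □

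**Theorem 3.** Theorem 2 also holds for the vertex problem with unit costs.

*Proof:* Combine Lemmas 8 and 9, taking $\epsilon$ from (8) for $2n$ vertices. The term $4/\epsilon$ is $O(1)$ when $\beta'>\tau$, and $O(\log^2n)$ when $\beta'=\tau$. □

## 5 LINEAR PROGRAMMING BELOW THE THRESHOLD

For edge lengths $x\ge0$, put $y_{uv}=\min\{1,d_x(u,v)\}$. Let $\mathrm{LP}_\beta$ be the minimum of $\sum_ec(e)x_e$ subject to

$$\sum_{\{u,v\}}\Big[\theta\max\{1-y_{uv},1-y_{vu}\}+(1-\theta)\max\{0,1-y_{uv}-y_{vu}\}\Big]\le\beta\binom n2. \tag{10}$$

Each summand is convex, piecewise linear and nonincreasing in $y$, so this can be written as a linear program of polynomial size. When $x$ is the indicator of an edge set, the summand equals $p(u,v)$ after deleting that set. Thus $\mathrm{LP}_\beta\le\mathrm{OPT}_\beta$.

**Fact 3** (Bodwin and Samborska [7]). Given edge lengths $x$, one can find in randomized polynomial time an edge set of cost at most $n^{1/3+o(1)}\sum_ec(e)x_e$ that separates every ordered pair at distance at least 1.

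**Theorem 4.** Fix $0<\theta\le1$, $0<\beta<1$ and $\beta<\beta'<\tau_\theta(\beta)$.

(a) Both problems have a $(\beta,\beta')$-pseudo-approximation with ratio $n^{1/3+o(1)}$.

(b) For some $\eta>0$, there are arbitrarily large strongly connected graphs with unit edge costs on which the edge problem has $\mathrm{OPT}_{\beta'}>n^\eta\,\mathrm{LP}_\beta$.

*Proof:* (a) Choose a constant $\xi\in(0,1/2)$ with $\beta/(1-2\xi)\le\beta'$. Apply Fact 3 to $x/\xi$, where $x$ is an optimal solution of the linear program. If $u$ still reaches $v$, then $y_{uv}<\xi$. Each summand of (10) is therefore at least $(1-2\xi)\,p(u,v)$, so we obtain a $\beta'$-edge disruptor.

For vertices, put $\epsilon=(\beta'-\beta)/4$ and use this edge algorithm with levels $(\beta+2\epsilon,\beta'-\epsilon)$. For large $n$, a set $F^*$ satisfying (3) is a $(\beta+2\epsilon)$-disruptor, so Lemma 9 applies.

(b) Take the edge construction of Section 2.2. Let $\varphi\ge1$ be the minimum value of a fractional multicut of $H$. Place an optimal fractional multicut in every module, give $(o,o')$ length 1, and give all other edges length 0.

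A path of length less than 1 avoids $(o,o')$ and never goes from $S_i$ to $T_i$ inside a module. These are the only properties of surviving paths used in Lemma 2. Rounding every $y_{uv}<1$ down to 0 can only increase the left side of (10), and the count in Lemma 2 bounds the result by $\beta\binom n2$. Hence $\mathrm{LP}_\beta\le m\Lambda\varphi$.

Suppose that $\mathrm{OPT}_{\beta'}\le n^\eta\,\mathrm{LP}_\beta$ for all sufficiently large graphs of this form. Iterate Lemma 3 as in Theorem 1, noting that $\varphi$ does not increase when pairs are discarded. This gives $\mathrm{opt}=O(N^{C_0\eta}\log N)\,\varphi$, which contradicts Fact 1 when $\eta<1/(7C_0)$. □

## 6 CONCLUSION

Giving one-way pairs any positive weight changes the approximability of the β-disruptor problem. For fixed $0<\theta\le1$ and $0<\beta\le\beta'<1$, and assuming NP ⊄ BPP, a polylogarithmic pseudo-approximation exists exactly when $\beta'\ge\tau_\theta(\beta)$. Since $\tau_\theta(\beta)>\beta$ whenever $\theta>0$, the measure of [1] is the only member of this family that allows a polylogarithmic ratio with arbitrarily small slack.

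Two quantitative questions remain open. We do not know whether the ratio at the threshold can be lowered from $O(\log^4n)$ to $O(\sqrt{\log n})$. Also, the exponent $C_0$ of our reduction grows very rapidly as $\beta'$ approaches $\tau$, so the true order of the gap just below the threshold is undetermined.
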